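# The Space Needed to Substitute One Item in Streaming Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming algorithm for a submodular knapsack problem cannot recognize an optimal item, but it can keep a few candidates to replace it. When the knapsack is packed tightly, the replacement must not be larger than the original. Huang and Kakimura (Algorithmica 2021) ensure this by keeping candidates for every possible size. For an optimum of two items, this gives ratio $2/3-\varepsilon$ in space nearly linear in the capacity $K$. We ask whether choosing two items can really require so much space, and what can be achieved without it. We show that the best single-pass ratio in constant space is exactly $\rho=(1+\sqrt{57})/14\approx0.6107$, up to an arbitrarily small error. Every ratio strictly between $\rho$ and $2/3$ takes $\Theta(\min\{K,\sqrt n\})$ stored items, where $n$ is the length of the stream. The constant-space algorithm keeps a replacement for any one item of any solution, however many items that solution has. The threshold becomes $3/5$ if only pairs can be evaluated, and the intermediate regime disappears for coverage functions.

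## 1 Introduction

Let $E$ be a set of at most $n$ items. A function $f:2^E\to\mathbb R_+$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$, and *monotone* if adding items never decreases it. Given such a function with $f(\emptyset)=0$, a capacity $K\in\mathbb N$, and sizes $c:E\to\{1,\dots,K\}$, the knapsack-constrained problem is

$$\text{maximize } f(S)\quad\text{subject to}\quad \sum_{e\in S}c(e)\le K,\quad S\subseteq E. \tag{1}$$

We work in the single-pass *element-store model* [9]. Items arrive one at a time together with their sizes. An algorithm may evaluate $f$ on any subset of the stored items and the current item, and it must output items that it holds. Its *space* is the largest number of items stored. Our algorithms are deterministic. Our lower bounds allow randomization, with the ratio measured in expectation, as well as unlimited time and auxiliary memory.

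A central tool for (1) is the procedure PickOneItem of Huang, Kakimura, and Yoshida [10]. It keeps $O(1)$ items, one of which can replace an unknown optimal item while preserving about $2/3$ of the optimal value. The replacement has only approximately the right size, so it may not fit. Huang and Kakimura [8, Section 3.3.3] meet this difficulty when two optimal items nearly fill the knapsack. They isolate the case in which some optimal solution has at most two items, which we call a *pair instance*. By running PickOneItem for every size, they obtain ratio $2/3-\varepsilon$ in $O(K\varepsilon^{-2}\log K)$ space [8, Lemma 3.19].

A factor $K$ in a space bound usually pays for storing a solution. Here the solution has two items, so one might expect the factor to be removable. We show that it is not, and we determine exactly what is lost without it (see Table 1). Throughout the paper,

$$\rho=\frac{1+\sqrt{57}}{14}=0.6107\ldots$$

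**Theorem 1.1.** *Fix $\alpha\in(0,1)$. For $K\ge3$, the optimal space complexity of a single-pass $\alpha$-approximation on pair instances is*

1. *$\Theta(1)$ if $\alpha<\rho$,*
2. *$\Theta(\min\{K,\sqrt n\})$ if $\rho<\alpha<2/3$,*
3. *$\Theta(n)$ if $\alpha>2/3$.*

The contribution lies in the first two parts. The third is the rank-two case of a bound of Huang, Kakimura, Mauras, and Yoshida [9], rephrased for a knapsack. We make no claim at the two boundary values of $\alpha$.

**Table 1:** Single-pass bounds for pair instances.

| | approx. ratio | space |
|---|---|---|
| Best singleton | $1/2$ | $O(1)$ |
| This paper | $3/5-\varepsilon$ | $O(\varepsilon^{-2})$ |
| This paper | $\rho-\varepsilon$ | $O_\varepsilon(1)$ |
| This paper | $\rho+\varepsilon$ | $\Omega(\varepsilon\min\{K,\sqrt n\})$ |
| This paper | $2/3-\varepsilon$ | $O(\varepsilon^{-2}\min\{K,\sqrt n\})$ |
| Huang–Kakimura [8] | $2/3-\varepsilon$ | $O(K\varepsilon^{-2}\log K)$ |
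| Huang *et al.* [9] | $2/3+\varepsilon$ | $\Omega_\varepsilon(n)$ |

The first part follows from a version of PickOneItem that respects all sizes at once and applies to solutions of any cardinality. We say that $T\subseteq U$ is an *$\alpha$-substitute set* for $U\subseteq E$ if, for every $o\in U$ and every $R\subseteq E$, some $e\in T$ satisfies

$$c(e)\le c(o)\quad\text{and}\quad f(R\cup\{e\})\ge\alpha f(R\cup\{o\}).$$

The set $R$ may contain items that have not yet arrived. A *$b$-stream* is a stream whose singleton values lie in $(b/2,b]$, for a known $b>0$.

**Theorem 1.2.** *For every $\varepsilon>0$, a $(\rho-\varepsilon)$-substitute set for the items seen so far in a $b$-stream can be maintained in space depending only on $\varepsilon$. This is false for every constant larger than $\rho$.*

The space in Theorem 1.2 comes from Ramsey's theorem and is enormous as a function of $1/\varepsilon$. The next theorem includes a much cheaper algorithm with ratio $3/5-\varepsilon$. It also shows that the threshold depends on both the oracle and the class of functions.

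**Theorem 1.3.** *(a) If $f$ can be evaluated only on sets of at most two items, then Theorem 1.1 holds with $3/5$ in place of $\rho$, and ratio $3/5-\varepsilon$ takes $O(\varepsilon^{-2})$ space.*

*(b) For weighted coverage functions, the optimal space complexity on pair instances is $\Theta(1)$ if $\alpha<3/4$ and $\Theta(n)$ if $\alpha>3/4$.*

### Our Technique.

Suppose that sizes decrease along the stream. Then the candidates must be replaced repeatedly by smaller ones. An item discarded long ago is never compared with the final candidates, and the losses of successive replacements may accumulate.

We avoid this by keeping a *witness* for every discarded item $o$. It consists of a reference set $X$ and a set $Y$ of items no larger than $o$. On small subsets of $X\cup Y$ and of $X\cup\{o\}$, the value of $f$ is almost determined by cardinality. Thus $o$ and the members of $Y$ look alike from $X$, even if they were never stored together. In Section 3.1, we show that constantly many items provide witnesses for the whole stream. This step does not use submodularity.

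Submodularity then turns a witness into a system of linear inequalities. In Section 3.2, we combine them by a recursion of period two, which produces the quadratic irrational $\rho$. In Section 4, we construct a function for which the same inequalities are tight. We hide $o$ in one of many blocks of decreasing item size, and let the size of the last item rule out all earlier blocks.

### Related Work.

For a cardinality constraint, the optimal single-pass ratio is $1/2$ [1, 5]. For general instances of (1), the ratios $4/11-\varepsilon$ [10] and $2/5-\varepsilon$ [8] were recently improved to $1/2-\varepsilon$ by Hajiaghayi, Mittal, and Monemizadeh [7]. Their space is linear in the largest cardinality of a feasible set, with a constant that also comes from Ramsey's theorem. Hence the capacity is irrelevant to the space for ratios below $1/2$.

The same paper proves an $\Omega(\sqrt n)$ bound using blocks of slightly different sizes [7, Theorem 1.9]. That separation concerns non-monotone functions with polynomially many queries, and it needs sizes with superpolylogarithmically many bits. Our lower bound holds for monotone functions, unlimited queries, and $K=O(\sqrt n)$.

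Decreasing sizes behave like ages in a sliding window, and arbitrary sizes behave like expiration times. We borrow several ideas from those models. Keeping an old and a new center comes from the diameter algorithm of Cohen-Addad, Schwiegelshohn, and Sohler [3], and treating dominated items separately comes from Blank *et al.* [2]. Section 3.4 is close in spirit to both. Batching for a square-root upper bound, and hiding a random block for the matching lower bound, are used for $k$-center by Giliberti, Hajiaghayi, and Monemizadeh [6]. The classification by types in Section 3.1 follows the Erdős–Rado proof of Ramsey's theorem [4].

## 2 Preliminaries

We write $S+e$ for $S\cup\{e\}$, $f(e)$ for $f(\{e\})$, and $f(e\mid S)$ for $f(S+e)-f(S)$. The words *smaller* and *larger*, applied to items, refer to size. When $o$ and $R$ are fixed, we put $v=f(R+o)$. For an item $o$ of a $b$-stream, we have $b<2v$ and $f(R)+f(o)\ge v$.

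### 2.1 From Substitutes to Pairs

The following reduction uses the standard dynamic update technique [1].

**Lemma 2.1.** *Let $\alpha\le3/4$. If an $\alpha$-substitute set of a $b$-stream can be maintained in space $\sigma$, then pair instances admit an $\alpha$-approximation in space $3\sigma+2$.*

*Proof.* Let $m$ be the largest singleton value seen so far. For each of the three powers of two $b\in[m/4,2m)$, run the given algorithm on the items with value in $(b/2,b]$. No such item arrives before $b$ enters this interval. When an item arrives, evaluate it alone and together with each stored item with which it fits. Keep the best feasible set found.

We may assume that the optimum is $\{o,r\}$, where $o$ arrives first. Let $v$ be its value. If $f(r)\ge\alpha v$, we are done. Otherwise $f(o)>v/4\ge m/4$ at all times, so the copy that receives $o$ is never deleted. When $r$ arrives, this copy holds an item $e$ with $c(e)\le c(o)$ and $f(\{e,r\})\ge\alpha v$. ∎

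### 2.2 Substitutes with Ratio 2/3

The inequality in the next proof is the one behind PickOneItem [10].

**Lemma 2.2.** *A $(2/3-\varepsilon)$-substitute set of a $b$-stream can be maintained in $O(\varepsilon^{-2}\min\{K,\sqrt n\})$ space, evaluating only sets of at most two items.*

*Proof.* Let $\delta=\varepsilon/2$, and split the items into $O(1/\delta)$ classes according to $\lfloor f(e)/(\delta b)\rfloor$. Let $G$ be a group of items of one class, and let $x$ be a smallest item of $G$. We compress $G$ by keeping $x$ and, for each value of $\lfloor f(\{x,e\})/(\delta b)\rfloor$, a smallest item $e\in G$ attaining it. This leaves $O(1/\delta)$ items.

For $o\in G$, let $x'$ be the item kept for the rounded value of $f(\{x,o\})$. Neither $x$ nor $x'$ is larger than $o$. By submodularity and monotonicity,

$$f(R+x)+f(\{x,o\})\ge v+f(x),\qquad f(R+x)+f(R+x')\ge f(\{x,x'\})+f(R).$$

Adding these gives

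$$2f(R+x)+f(R+x')\ge v+f(o)+f(R)-2\delta b\ge(2-4\delta)v.$$

So $x$ or $x'$ achieves $(2/3-\varepsilon)v$.

If $K\le\sqrt n$, group the items of each class by size. The first item of a group is then a smallest one, so the compression can be done online. Otherwise, buffer $\lceil\sqrt n\rceil$ consecutive items at a time and compress each class of a full buffer. ∎

## 3 Single-Pass $(\rho-\varepsilon)$-Approximation Algorithm

This section proves the algorithmic part of Theorem 1.2. Section 3.1 gives the data structure, and Section 3.2 analyzes its ratio. Sections 3.3 and 3.4 give the algorithms for Theorem 1.3.

### 3.1 Algorithm for Keeping Witnesses

Fix an integer $M\ge2$ and a coloring $\chi$, with $k$ colors, of the nonempty sets of at most $M$ items. The algorithm can evaluate $\chi$ on items it holds. A set is *homogeneous* if any two of its subsets of the same cardinality $m\le M$ have the same color.

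A *witness* for an item $o$ is a pair $(X,Y)$ of disjoint sets, each with $M$ items, such that

- $o\notin X$, and both $X\cup Y$ and $X+o$ are homogeneous;
- $c(y)\le c(o)$ for every $y\in Y$.

**Theorem 3.1.** *There is a single-pass algorithm, with space depending only on $M$ and $k$, such that at all times every item seen is either stored or has a stored witness.*

By Ramsey's theorem [12], there is a number $D=D(M,k)$ such that every set of $D$ items has a homogeneous subset of $2M$ items. The *type* of an item $e$ over a set $A\not\ni e$ is the map $S\mapsto\chi(S+e)$ on the subsets $S\subseteq A$ with $|S|<M$. The definitions immediately give the following fact.

> $(*)$ If $X\cup Y$ is homogeneous and $o\notin X$ has the same type over $X$ as some $y\in Y\setminus X$, then $X+o$ is homogeneous.

The algorithm maintains a tree of *cells*. Each cell is labeled by two lists $(L,A)$ of items stored above it, and the root has label $(\emptyset,\emptyset)$. A cell contains at most one *active node* and at most one *frozen node*. A node stores the first item it received, called its *pivot*, and a smallest item it received. A cell labeled $(L,A)$ has two kinds of children, created when first needed:

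- A node with pivot $x$ has a *child cell* labeled $(L,A+x)$ for each type over $A+x$.
- A frozen node with smallest item $\ell$ also has an *overflow cell* labeled $(L+\ell,\emptyset)$ for each type over $L+\ell$.

Each arriving item is inserted at the root by Algorithm 1. A frozen node and the subtrees of its child cells receive no further items. Only its overflow cells do.

**Algorithm 1**

```
 1: procedure Insert(e, C)                          ▷ C has label (L, A)
 2:   if |L| = D then return
 3:   if C has a frozen node, with smallest item ℓ, and c(e) ≥ c(ℓ) then
 4:     Insert(e, the overflow cell for the type of e over L + ℓ)
 5:   else if C has an active node, with pivot x, then
 6:     update the smallest item of this node with e
 7:     Insert(e, its child cell for the type of e over A + x)
 8:   else
 9:     create an active node in C with pivot and smallest item e
10:     if |A| + 1 = D then
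11:       find a homogeneous sublist of A + e of length 2M
12:       X := its first M items;  Y := its last M items
13:       C' := the cell whose active node has the first item of Y as pivot
14:       delete the frozen node of C', if any, and all cells below it
15:       freeze the active node of C'
```

In Line 11, the list $A+e$ consists of pivots of active nodes on the route of $e$. Hence $X$ is contained in the second list of $C'$, and every item of $Y$ was received by the node frozen in Line 15.

**Lemma 3.2.** *The number of stored items is bounded by a function of $M$ and $k$.*

*Proof.* A node created in a cell with $|A|=D-1$ is immediately placed below a frozen node, and it receives no further items. Thus every label has $|A|\le D-1$ and $|L|\le D$. Moving to a child extends $A$, or extends $L$ and empties $A$, so the depth is at most $D^2$. Each cell stores at most four items and has at most $3k^{2^D}$ children. ∎

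*Proof of Theorem 3.1.* Consider the route followed by an item $o$ when it was inserted.

First suppose that nothing on this route has been deleted. Then $o$ is a stored pivot, or it reached a cell with $|L|=D$. In the latter case, write $L=(\ell_1,\dots,\ell_D)$. By Line 3, no $\ell_i$ is larger than $o$. For $i\ge2$, the items $\ell_i$ and $o$ passed through the same overflow cell with first list $(\ell_1,\dots,\ell_{i-1})$, so they have the same type over that list. Take a homogeneous sublist of $L$ of length $2M$, with first half $X$ and second half $Y$. By $(*)$, applied to the first item of $Y$, the pair $(X,Y)$ is a witness for $o$.

Otherwise, the first deleted object on the route is a node or an overflow cell belonging to a cell $C'$ that still exists. Let $N_1,\dots,N_g$ be the nodes frozen in $C'$ so far, in order, and let $m_i$ be the size of the smallest item of $N_i$. By Line 3, every item received by $N_{i+1}$ has size less than $m_i$. In particular, $m_1>\dots>m_g$.

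For some $i<g$, the item $o$ was received by $N_i$ or by one of its overflow cells. Therefore $c(o)\ge m_i\ge m_{g-1}$. Let $(X,Y)$ be the pair that caused $N_g$ to be frozen. Both sets are still stored, and all items of $Y$ have size less than $m_{g-1}$. All items entering $C'$ have the same type over its second list, which contains $X$. By $(*)$, the pair $(X,Y)$ is a witness for $o$. Lemma 3.2 gives the space bound. ∎

### 3.2 Analysis of the Ratio

For a parameter $\eta>0$, we run Algorithm 1 on a $b$-stream with the coloring

$$\chi(S)=\left\lfloor \frac{2f(S)}{\eta b}\right\rfloor. \tag{2}$$

There are at most $2M/\eta+1$ colors. Two sets of the same color differ in value by less than $\eta b/2<\eta v$. Define

$$w=\frac{\sqrt{57}-3}{4}=1.1374\ldots,\qquad \lambda=\frac32-w=0.3625\ldots$$

These constants satisfy

$$2w^2+3w=6,\qquad \lambda w=3w-3,\qquad \lambda(w+1)=2w-\tfrac32,\qquad 1-\rho=\frac{2}{4+w}. \tag{3}$$

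**Lemma 3.3.** *Let $M=2N+4$, and let $(X,Y)$ be a witness for $o$ under the coloring (2). For every $R\subseteq E$, some $y\in Y$ satisfies*

$$f(R+y)\ge(\rho-5\eta-\lambda^N)f(R+o).$$

*Proof.* Let $h(S)=\max\{0,1-f(S)/v\}$. Since $\min\{f,v\}$ is monotone and submodular, $h$ is nonincreasing and supermodular. It vanishes on all supersets of $R+o$.

Order $X$ arbitrarily, let $X_i$ consist of its first $i$ items, and put $z_i=h(X_i)$. Then $1=z_0\ge z_1\ge\dots\ge z_M\ge0$. By homogeneity, $|h(S)-z_{|S|}|\le\eta$ whenever $|S|\le M$ and $S$ is contained in $X\cup Y$ or in $X+o$.

Let $Y_j$ be a uniformly random $j$-subset of $Y$, and define

$$P(i,j)=\mathbb E\,h(R\cup X_i\cup Y_j),$$

$$p_i=\mathbb E\,h(X_i\cup Y_1)-P(i,1),\qquad s_i=\mathbb E\,h(X_i\cup Y_2)-P(i,2).$$

Both $p_i$ and $s_i$ are nonnegative, and by supermodularity they are nonincreasing in $i$. We need an upper bound on $P(0,1)$.

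For $i\le M-3$, we have

$$P(i,0)=h(R\cup X_i)-h((R\cup X_i)+o)\le h(X_i)-h(X_i+o)\le z_i-z_{i+1}+\eta.$$

Moreover, $P(i,1)$ is within $\eta$ of $z_{i+1}-p_i$, the value $P(i,2)$ is within $\eta$ of $z_{i+2}-s_i$, and $P(i,3)\le z_{i+3}+\eta$. Supermodularity gives $2P(i,j)\le P(i,j-1)+P(i,j+1)$. Taking $j=1$ and $j=2$, we obtain

$$
\begin{aligned}
I_i&:=z_i-3z_{i+1}+z_{i+2}+2p_i-s_i\ \ge\ -4\eta,\\
J_i&:=z_{i+1}-2z_{i+2}+z_{i+3}-p_i+2s_i\ \ge\ -4\eta.
\end{aligned}
\tag{4}
$$

Now define

$$V_i=wz_{i+1}-(w+1)z_{i+2}+3s_i.$$

Since $z_{i+1}\ge z_{i+2}$, we have $V_i\ge-1$. For $i\le M-4$, comparing coefficients by means of (3) gives the identity

$$
\begin{aligned}
V_i-\lambda V_{i+2}={}&\tfrac12J_i+\left(w-\tfrac12\right)I_{i+1}+\left(2w-\tfrac32\right)J_{i+1}\\
&+\tfrac12(p_i-p_{i+1})+2(s_i-s_{i+1})+3\lambda(s_{i+1}-s_{i+2}).
\end{aligned}
$$

The first three coefficients are positive and sum to less than $2$, and the second line is nonnegative. Hence $V_i\ge\lambda V_{i+2}-8\eta$. Applying this for $i=2,4,\dots,2N$ yields

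$$V_2\ge-\lambda^N-\frac{8\eta}{1-\lambda}\ge-\lambda^N-13\eta. \tag{5}$$

A second comparison of coefficients gives

$$
\begin{aligned}
z_0-\left(2+\tfrac w2\right)(z_1-p_0)={}&I_0+\left(1-\tfrac w2\right)I_1+\left(2-\tfrac{3w}2\right)J_1+(w-1)V_2\\
&+\tfrac w2(p_0-p_1)+\left[s_0-\left(3-\tfrac{5w}2\right)s_1-3(w-1)s_2\right].
\end{aligned}
$$

Here $z_3$ and $z_4$ cancel because $2w^2+3w=6$. The bracket is nonnegative, since $3-5w/2$ and $3(w-1)$ are positive and sum to $w/2<1$. The coefficients of $I_0,I_1,J_1,V_2$ are positive as well. By (4) and (5), the right-hand side is at least $-9\eta-\lambda^N$. Therefore

$$P(0,1)\le z_1-p_0+\eta\le\frac{1+9\eta+\lambda^N}{2+w/2}+\eta\le1-\rho+5\eta+\lambda^N.$$

Some $y\in Y$ has $h(R+y)\le P(0,1)$, and the lemma follows. ∎

Choose $\eta=\varepsilon/10$, and choose $N$ with $\lambda^N\le\varepsilon/2$. Since a stored item is its own substitute, Theorem 3.1 and Lemma 3.3 give the following.

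**Corollary 3.4.** *A $(\rho-\varepsilon)$-substitute set of a $b$-stream can be maintained in $O_\varepsilon(1)$ space.*

### 3.3 Algorithm for Coverage Functions

Suppose that each item covers a subset of a weighted universe, and that $f(S)$ is the total weight covered by $S$. The same algorithm, still using only the value oracle, then has a better ratio.

**Lemma 3.5.** *For weighted coverage functions, a $(3/4-\varepsilon)$-substitute set of a $b$-stream can be maintained in $O_\varepsilon(1)$ space.*

*Proof.* Let $(X,Y)$ be a witness for $o$ under (2), and scale so that $v=1$. Write $\mathbf 1_e$ and $\mathbf 1_R$ for the indicators of the covered sets, and $\langle\cdot,\cdot\rangle$ for the weighted inner product. Let $u$ and $u'$ be the averages of $\mathbf 1_e$ over $X$ and over $Y$, respectively.

We have $\langle\mathbf 1_e,\mathbf 1_{e'}\rangle=f(e)+f(e')-f(\{e,e'\})$. For distinct $e,e'$ that are both in $X\cup Y$ or both in $X+o$, these numbers lie in a common interval $[\beta,\beta+3\eta]$. Since singleton values are less than $2$,

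$$\langle u,u\rangle,\ \langle u',u'\rangle\le\beta+3\eta+\frac2M,\qquad \langle u,u'\rangle,\ \langle u,\mathbf 1_o\rangle\ge\beta.$$

In particular, $\|u-u'\|^2\le6\eta+4/M$. At every point of the universe,

$$(1-\mathbf 1_R)(\mathbf 1_o-u)+(\mathbf 1_ou-u^2)+(u-\mathbf 1_o)\le\tfrac14\max\{\mathbf 1_o,\mathbf 1_R\}.$$

Indeed, the left side equals $-u^2$, $u-u^2$, or $-(1-u)^2$ when the point is covered by neither, exactly one, or both of $o$ and $R$. Summing with weights gives

$$\frac1M\sum_{x\in X}f(R+x)\ge\frac34-4\eta-\frac2M.$$

Replacing $X$ by $Y$ changes the left side by $\langle1-\mathbf 1_R,u'-u\rangle$. Singleton values differ by at most $\eta$ and $\|\mathbf 1_R\|\le1$, so by Cauchy–Schwarz this change is at least $-\eta-\sqrt{6\eta+4/M}$. It remains to take $\eta$ small and $M$ large. ∎

### 3.4 Algorithm with Pair Queries

**Lemma 3.6.** *A $(3/5-\varepsilon)$-substitute set of a $b$-stream can be maintained in $O(\varepsilon^{-2})$ space, evaluating only sets of at most two items.*

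*Proof.* Let $\delta=\varepsilon/4$. For all multiples $\theta\in[0,b]$ and $\tau\in[\delta b,b+\delta b]$ of $\delta b$, we run the procedure below on the items with $\theta\le f(e)<\theta+\delta b$. Call $e$ and $e'$ *near* if $f(\{e,e'\})\le\theta+\tau$, and *far* otherwise. Every item is near itself, and near items satisfy $f(e\mid\{e'\})\le\tau$.

The procedure stores a center $x$, two items $y,y'$, and a far pair $F$. Among all pairs offered to it, $F$ is one whose larger item is smallest. The first item initializes $x$ and $y$. A later item $e$ is processed as follows.

1. If $e$ is near $x$, set $y$ to the smaller of $y$ and $e$.
2. Otherwise, offer $\{x,e\}$ to $F$. If also $c(e)<c(x)$, set $y':=y$, set both $x$ and $y$ to the smaller of $y$ and $e$, and process $e$ once more.

The repetition does not change the center again, and $y$ is always near $x$. We claim that each processed item $o$ satisfies one of the following conditions:

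- (a) Neither item of $F$ is larger than $o$.
- (b) The item $o$ is near $x$, and $c(y)\le c(o)$.
- (c) Both $o$ and $y'$ are near the previous center, and $c(x),c(y')\le c(o)$.

A new item satisfies (a) or (b). When the center changes, (c) turns into (a) because of the pair just offered, and (b) turns into (c). All other steps preserve each condition. This proves the claim.

Fix $o$ and $R$. If $v>5b$, then $f(R)\ge4v/5$, so any stored item no larger than $o$ suffices. Otherwise, consider a copy receiving $o$ with $v/5\le\tau\le v/5+\delta b$. In case (a), with $F=\{e,e'\}$,

$$f(R+e)+f(R+e')\ge f(R)+\theta+\tau\ge\tfrac65v-\delta b.$$

In case (b),

$$f(R+y)\ge v-f(x\mid\{y\})-f(o\mid\{x\})\ge\tfrac35v-2\delta b.$$

Case (c) is the same with $y'$ and the previous center. Since $b<2v$, each case gives ratio at least $3/5-\varepsilon$. ∎

## 4 Space Lower Bounds

The main goal of this section is the following theorem. Let

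$$B=\min\{\lfloor(K-1)/2\rfloor,\lfloor\sqrt{n-1}\rfloor\}.$$

**Theorem 4.1.** *Every single-pass $(\rho+\varepsilon)$-approximation algorithm needs space at least $\varepsilon B/2$, even if every feasible set has at most two items.*

Section 4.1 reduces the theorem to the existence of a suitable function, which Section 4.2 constructs.

### 4.1 Hiding the Optimal Item

Consider ground sets consisting of *early* items, *late* items, and two special items $o$ and $r$. A *$\gamma$-hard family* provides a monotone submodular function for each choice of the numbers of early and late items, with the following properties.

- (H1) There is one function $\varphi$ for the whole family such that $f(S)=\varphi(|S|)$ for every permitted query $S$ that avoids $r$ and does not contain both $o$ and a late item.
- (H2) We have $f(\{o,r\})=1$. Every singleton, and every pair of $r$ with a late item, has value at most $\gamma$.

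**Lemma 4.2.** *If a $\gamma$-hard family exists, then an algorithm with space $\sigma$ has ratio at most $\gamma+2\sigma/B$ on some instance whose feasible sets have at most two items.*

*Proof.* The stream begins with $B$ blocks of $B$ items each, where the items of block $t$ have size $K-t>K/2$. Choose $o$ uniformly among these items, and let $t^*$ be its block. The other items of blocks $1,\dots,t^*$ are early, and the items of subsequent blocks are late. The last item is $r$, of size $t^*$. A feasible set with more than one item consists of $r$ and one item from a block $t\ge t^*$.

Fix the random bits of the algorithm. Consider the *reference run* on the $B$ blocks in which each query $S$ is answered by $\varphi(|S|)$. This is the actual run when $t^*=B$, so it uses space at most $\sigma$. Let $T_t$ be its stored set after block $t$. These sets do not depend on $o$.

The probability that $o\in T_{t^*}$ is at most $\sigma/B$. The probability that $T_B$ meets block $t^*$ is also at most $\sigma/B$. Suppose that neither event occurs. By (H1), the actual run agrees with the reference run through block $t^*$, by the end of which $o$ has been discarded. By (H1) again, the runs then agree until $r$ arrives. At that time no item of block $t^*$ is stored, so the output has value at most $\gamma$ by (H2). The optimal value is at least $1$.

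Averaging over the random bits, some choice of $o$ gives expected ratio at most $\gamma+2\sigma/B$. ∎

### 4.2 A Function with Ratio $\rho$

Let $w$ be as in Section 3.2, and let $q=1/(3+w)$. Define

$$a_1=1+w+q,\qquad a_2=1,\qquad a_3=\frac{1+q}2,\qquad a_{m+2}=qa_m\quad(m\ge2).$$

Put $z_m=\sum_{l>m}a_l$ and $d_m=a_m-a_{m+1}$. By (3),

$$z_2=\frac{a_3+a_4}{1-q}=\frac{w+6}{2w+4}=w.$$

Hence $z_1=1+w$ and $z_0=2+2w+q$. Also, $z_{m+2}=qz_m$ for $m\ge1$.

**Lemma 4.3.** *For every $m\ge1$:*

1. *$d_m\ge d_{m+1}>0$;*
2. *$z_{m+1}+2a_{m+2}\le a_m$;*
3. *$6z_m\le7a_m$;*
4. *$z_m\le7d_{m+1}$.*

*Proof.* For $m\ge2$, replacing $m$ by $m+2$ multiplies every term by $q$. So it suffices to check $m=1,2,3$. There are three equalities:

$$d_2=d_3=\frac{1-q}{2},\qquad z_2+2a_3=a_1,\qquad z_3+2a_4=q(3+w)=a_2.$$

The other cases are strict and follow from these values, rounded to three decimals.

| $m$ | 1 | 2 | 3 | 4 | 5 |
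|---|---|---|---|---|---|
| $a_m$ | 2.379 | 1.000 | 0.621 | 0.242 | 0.150 |
| $z_m$ | 2.137 | 1.137 | 0.517 | 0.275 | 0.125 |
| $d_m$ | 1.379 | 0.379 | 0.379 | 0.092 | 0.092 |

∎

Let $\kappa_0=1$, $\kappa_1=1/7$, and $\kappa_j=0$ for $j\ge2$. Define

$$Z(i,j)=z_{i+j},\qquad Q(i,j)=\kappa_jz_{i+1},\qquad
P(i,j)=\begin{cases}z_{i+2}+(2-j)a_{i+3}&\text{if }j\le2,\\ z_{i+j}&\text{if }j\ge2.\end{cases}$$

For a set $S$ with $i$ early and $j$ late items, let $f(S)=1-h(S)/z_0$, where

$$h(S)=\begin{cases}Z(i,j)&\text{if }o\notin S,\ r\notin S,\\ P(i,j)&\text{if }o\notin S,\ r\in S,\\ Q(i,j)&\text{if }o\in S,\ r\notin S,\\ 0&\text{if }o\in S,\ r\in S.\end{cases}$$

**Lemma 4.4.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$.*

*Proof.* Clearly $h(\emptyset)=z_0$. For $F\in\{Z,P,Q\}$, write

$$F_1(i,j)=F(i,j)-F(i+1,j),\qquad F_2(i,j)=F(i,j)-F(i,j+1).$$

We verify three conditions:

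- (a) Each of $F_1,F_2$ is nonnegative and nonincreasing in both arguments.
- (b) Each of $P_1,P_2,Q_1,Q_2$ is at most $Z_1=Z_2=a_{i+j+1}$.
- (c) $P+Q\le Z$.

These conditions suffice. Monotonicity follows from (a), (c), and $P,Q\ge0$. For submodularity, we need $f(e\mid S)\ge f(e\mid S+e')$ for distinct $e,e'\notin S$, and this inequality is symmetric in $e$ and $e'$. If neither item is special, it follows from (a). If exactly one is special, it follows from (b) when the other special item is outside $S$, and from nonnegativity in (a) when it is inside $S$. If $\{e,e'\}=\{o,r\}$, it is (c).

Condition (a) holds for $Z$ because $a_m$ is positive and decreasing. For $P$, we have

$$P_2(i,j)=a_{i+\max\{j,2\}+1},\qquad
P_1(i,j)=\begin{cases}a_{i+3}+(2-j)d_{i+3}&\text{if }j\le2,\\ a_{i+j+1}&\text{if }j\ge2.\end{cases}$$

Lemma 4.3(1) gives (a). It also gives (b), since

$$a_{i+3}+d_{i+3}\le a_{i+3}+d_{i+2}=a_{i+2},\qquad a_{i+3}+2d_{i+3}\le a_{i+3}+d_{i+2}+d_{i+1}=a_{i+1}.$$

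For $Q$, we have $Q_1(i,j)=\kappa_ja_{i+2}$, while $Q_2(i,j)$ equals $\frac67z_{i+1}$, $\frac17z_{i+1}$, and $0$ for $j=0$, $j=1$, and $j\ge2$, respectively. Condition (a) is immediate, and (b) follows from Lemma 4.3(3) and (4).

Finally, (c) is an equality for $j\ge2$. For $j=1$, it reads $z_{i+1}/7\le d_{i+2}$, which is Lemma 4.3(4). For $j=0$, it reads $z_{i+2}+2a_{i+3}\le a_{i+1}$, which is Lemma 4.3(2). ∎

*Proof of Theorem 4.1.* Since $Q(i,0)=z_{i+1}$, property (H1) holds with $\varphi(m)=1-z_m/z_0$. We have $f(\{o,r\})=1$. For a late item $y$,

$$1-f(\{r,y\})=\frac{z_2+a_3}{z_0}=\frac{2w+1+q}{2(2+2w+q)}=\frac2{4+w}=1-\rho,$$

where the third equality follows from (3) and its consequence $qw=2w-2$. Every singleton has value $\varphi(1)$ or $f(r)$, and both are at most $\rho$ by monotonicity. So the family is $\rho$-hard, and Lemma 4.2 applies. ∎

### 4.3 Proofs of the Main Theorems

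*Proof of Theorem 1.1.* Part 1 follows from Corollary 3.4 and Lemma 2.1. Part 2 follows from Lemmas 2.1 and 2.2 and Theorem 4.1.

For Part 3, storing every item gives the upper bound. We include the lower bound for completeness (cf. [9]). Present $n-1$ items of size $K-1$, among which $o$ is uniformly random, followed by an item $r$ of size $1$. Represent $r$ by a line through the origin in $\mathbb R^3$. Represent the other items by distinct planes through the origin, all containing this line except for $o$. Let $f(S)$ be the dimension of the span of $S$.

Before $r$ arrives, values depend only on cardinality. Hence an algorithm with space $\sigma$ retains $o$ with probability at most $\sigma/(n-1)$. The pair $\{o,r\}$ has value $3$, and all other feasible sets have value at most $2$. The ratio is therefore at most $2/3+\sigma/(n-1)$. ∎

*Proof of Theorem 1.2.* The algorithm is given by Corollary 3.4. By Lemma 2.1, a larger constant would contradict Theorem 4.1. ∎

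*Proof of Theorem 1.3.* (a) The algorithms of Lemmas 2.1, 2.2, and 3.6 evaluate only singletons and pairs, and the proof of Part 3 above is unchanged. By Lemma 4.2, it remains to give a $3/5$-hard family for such queries.

Write $\mathbb R^5=W\oplus W'\oplus W''$, with dimensions $2$, $2$, and $1$. Represent the early items by distinct hyperplanes of $W\oplus W'$ containing $W$, and the late items by distinct hyperplanes of $W\oplus W'$ containing $W'$. Let $o=W\oplus W''$ and $r=W'$, and let $f(S)$ be one fifth of the dimension of the span of $S$.

All singletons other than $r$ have value $3/5$. All pairs avoiding $r$ have value $4/5$, except those consisting of $o$ and a late item. Moreover, $f(\{o,r\})=1$ and $f(\{r,y\})=3/5$ for every late $y$. Thus (H1) and (H2) hold.

(b) The constant-space bound follows from Lemmas 2.1 and 3.5. The value $3/4$ is the familiar coverage barrier for two items [11], and it can be seen here as follows. Use the stream from Part 3 above, with the uniformly weighted universe $\{0,1\}^{n-1}$. The $i$th item covers the points whose $i$th coordinate is $1$, and $r$ covers the complement of the set covered by $o$. Before $r$ arrives, $f(S)=1-2^{-|S|}$. The pair $\{o,r\}$ has value $1$, and every other feasible set has value at most $3/4$. Hence the ratio is at most $3/4+\sigma/(n-1)$. ∎

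## References

[1] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In *KDD*, pages 671–680, 2014.

[2] L. Blank, S. Cabello, M. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J. M. Phillips, and J. Sauer. The expiration streaming model: diameter, $k$-center, counting, sampling, and friends. arXiv:2509.07587, 2025.

[3] V. Cohen-Addad, C. Schwiegelshohn, and C. Sohler. Diameter and $k$-center in sliding windows. In *ICALP*, 2016.

[4] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3), 2:417–439, 1952.

[5] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, pages 1363–1374, 2020.

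[6] J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Optimal bounds for sliding-window $k$-center. arXiv:2612.12019, 2026.

[7] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[8] C.-C. Huang and N. Kakimura. Improved streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. *Algorithmica*, 2021.

[9] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. arXiv:2002.05477, 2020.

[10] C.-C. Huang, N. Kakimura, and Y. Yoshida. Streaming algorithms for maximizing monotone submodular functions under a knapsack constraint. In *APPROX*, 2017.

[11] A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. In *ICDT*, 2017.

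[12] F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society* (2), 30:264–286, 1930.
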